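# On the Pinsker bound of large-dimensional kernel regression under irregular noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inner product kernel regression on the sphere $\mathbb S^d$, with $n\sim\alpha d^\gamma$ uniform design points and a regression function in a ball of the interpolation space of order $s>0$. The noise law is known, but it need not have finite Fisher information or any moments. Let $J(t)$ be its Fisher information after Gaussian smoothing of variance $t$. We assume that $tJ(t)$ is regularly varying at $0$ with index $\beta/2\in(0,1]$; uniform and exponential errors have $\beta=1$. For every $\gamma>\beta s/2$ other than $\gamma=1+\beta s$, we determine the minimax $L^2$ risk with its exact constant. It is the number $r$ that equals the Gaussian Pinsker bound at noise variance $1/J(r)$. At $\gamma=1+\beta s$ this formula is a lower bound of the correct order, and it is exact if $\beta=2$. We prove that it is strictly too small there for exponential errors.

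## 1 Introduction

Pinsker [1] found the exact asymptotic minimax risk over an ellipsoid in the Gaussian sequence model
$$z_j=\theta_j+\sigma n^{-1/2}\xi_j,\qquad j=1,2,\dots,$$
and Nussbaum [2] found the same constant in nonparametric regression. For regular non-Gaussian errors the theory persists, with the inverse Fisher information in place of $\sigma^2$ [3, 4]. It gives no answer for errors as simple as uniform or exponential ones. Their Fisher information is infinite, and the limit experiment is Poisson [11].

Lu, Ding, Zhang and Lin [5] obtained the Pinsker bound for inner product kernel regression on $\mathbb S^d$ with $n\sim\alpha d^\gamma$. Let $b_k$ be the largest squared norm that the function class allows in degree $k$. Let $N$ be the dimension of the polynomials of degree at most $p$, for a suitable $p$. Their bound is asymptotic to
$$b_{p+1}+\Big(\frac1{b_p}+\frac{n}{\sigma^2N}\Big)^{-1}.$$
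This is the worst case over noise laws of variance at most $\sigma^2$, and Gaussian noise attains it.

We ask for the exact minimax risk under a given noise law, regular or not. Write $J(t)$ for the Fisher information of the noise plus an independent $\mathcal N(0,t)$ variable. Suppose that $tJ(t)$ is regularly varying at $0$ with index $\beta/2>0$, and that $\gamma>\beta s/2$. Put $p=\lfloor\gamma/(1+\beta s/2)\rfloor$ and let $r_d$ solve
$$r_d=b_{p+1}+\Big(\frac1{b_p}+\frac{nJ(r_d)}{N}\Big)^{-1}.\tag{1}$$
We prove two results.

- The minimax risk is asymptotic to $r_d$ whenever $\gamma\ne1+\beta s$ (Theorem 3.1). For $\beta<2$, the rates, the constants and the period of the plateaus all differ from the Gaussian ones.
- The exceptional exponent cannot be removed. For exponential errors and $\gamma=1+s$, the minimax risk exceeds $r_d$ by a constant factor (Theorem 3.2).

Equation (1) says that the estimation error acts as additional Gaussian noise. The difficulty is that the function class contains many polynomials whose values are far from Gaussian. Their non-Gaussian structure can be described at a cost of $o(N)$ nats, except when a quadratic bias is as large as the error in the linear part. That happens only at $\gamma=1+\beta s$, where a direction that the data cannot detect hides a chi-square term.

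### 1.1 Related works

**Large-dimensional kernel regression.** The polynomial approximation barrier was established in [6], rates under source conditions in [7], and learning curves of spectral algorithms in [8]. These algorithms are linear in the responses, so they cannot use the shape of the noise density. The closest earlier result is [5].

**Irregular errors.** The parametric theory is in [9]. Rates and limit experiments for nonparametric regression are in [10, 11], and risk bounds for linear regression with uniform errors are in [12]. The latter three papers do not give exact minimax $L^2$ constants. Smoothed Fisher information was used for finite-sample location estimation in [13].

**Mean-field formulas.** Equations of the type $rJ(r)=N/n$ are known for linear models with independent covariates and $n\asymp N$. They describe optimal M-estimators [14] and Bayes estimators under product priors [15]. Our proof borrows the Gaussian side channel used in [15] and the Hamilton–Jacobi viewpoint of [16]. Here the features are dependent, $n/N$ diverges polynomially, and the upper bound must cover all priors.

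**Failure of Gaussian equivalence.** Wen, Hu, Lu, Fan and Misiakiewicz [17] showed that a chi-square component breaks Gaussian equivalence for empirical risk minimization with random features. They restore it by conditioning on a few linear coordinates. Lemma A.2 is a conditional central limit theorem of that kind; see also the decompositions of polynomials in [18]. Theorem 3.2 shows that such a component can change the minimax risk itself.

### 1.2 Notations

The norm $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure on $\mathbb S^d$, or the Frobenius norm of a tensor. The projection onto spherical harmonics of degree $k$ is $\mathrm P_k$, and its rank is $N(d,k)\sim d^k/k!$. The letter $Z$ denotes an independent standard normal variable, with density $\varphi$ and distribution function $\Phi$. Mutual information is $I(\cdot\,;\cdot)$. Constants never depend on $d$.

We put $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which is at most $\mathrm{KL}(P\|Q)$. We use two elementary bounds:
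$$|E_PT-E_QT|\le\mathsf H(P,Q)\big(\|T\|_{L^2(P)}+\|T\|_{L^2(Q)}\big),\qquad \mathsf H^2\big(q,q(\cdot-a)\big)\le ja^2/4,\tag{2}$$
where $j$ is the Fisher information of the density $q$.

## 2 Problem setting

We observe $y_i=f(x_i)+\epsilon_i$ for $i\le n$. The $x_i$ are i.i.d. uniform on $\mathbb S^d$. The $\epsilon_i$ are i.i.d., independent of the design, and have a known law that does not depend on $d$.

**Assumption 1.** $n\sim\alpha d^\gamma$ for some $\alpha,\gamma>0$.

### 2.1 Inner product kernels and the interpolation space

**Assumption 2.** The kernel is $\sum_ja_j\langle x,x'\rangle^j$, with fixed summable $a_j\ge0$, and $a_j>0$ for $j\le\lfloor\gamma\rfloor+3$.

Let $\mu_k$ be its eigenvalue in degree $k$.

**Assumption 3.** For fixed $s,R>0$, the function $f$ lies in $\mathcal F=\{f:\sum_k\mu_k^{-s}\|\mathrm P_kf\|^2\le R\}$.

For $k\le\lfloor\gamma\rfloor+3$ we have $\mu_k\sim a_kk!\,d^{-k}$ [5, 6]. Also $\sum_k\mu_kN(d,k)=\sum_ja_j$. Hence, for such $k$ and large $d$,
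$$b_k:=R\mu_k^s=\sup_{f\in\mathcal F}\|\mathrm P_{\ge k}f\|^2\sim\bar b_kd^{-ks},\qquad\bar b_k:=R(a_kk!)^s.$$
The supremum is $O(d^{-ks})$ for every fixed $k$. The minimax risk is
$$\mathcal R_d=\inf_{\hat f}\sup_{f\in\mathcal F}E\|\hat f-f\|^2.$$

Beckner's inequality [20] states that $\|\sum_k\eta^k\mathrm P_kf\|_{L^{q_2}}\le\|f\|_{L^{q_1}}$ when $1<q_1\le q_2$ and $\eta^2\le(q_1-1)/(q_2-1)$. In particular, on polynomials of bounded degree all $L^k$ norms with $1\le k<\infty$ are equivalent, uniformly in $d$. We call this hypercontractivity.

### 2.2 The noise

Let $J(t)$ be the Fisher information of $\epsilon+\sqrt tZ$, and put $\Omega(t)=tJ(t)$. For every noise law, $J$ is continuous and nonincreasing, $0<\Omega\le1$, and $\Omega(t)\to1$ as $t\to\infty$.

**Assumption 4.** For some $\beta\in(0,2]$ and all $v>0$, we have $\Omega(vt)/\Omega(t)\to v^{\beta/2}$ as $t\to0$.

Potter's bounds and Karamata's theorem [21], together with de Bruijn's identity, give
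$$J(t/2)\le CJ(t)\ \ (t>0),\qquad\Omega(t')\ge C^{-1}(t'/t)^{\beta/4}\Omega(t)\ \ (t\le t'=O(1)),\tag{3}$$
$$\mathsf I(t):=I(Z;\epsilon+\sqrt tZ)=\frac12\int_0^tJ\sim\Omega(t)/\beta\qquad(t\to0).\tag{4}$$

**Example 2.1.** Put $\kappa=\int\varphi^2/\Phi\approx0.9032$. In each case below, $J(t)\sim J_0t^{\beta/2-1}$.

- If the noise has finite Fisher information $J_0$, then $\beta=2$.
- For the gamma law of shape $a\in(0,2)$, put $U_a(z)=\int_0^\infty y^{a-1}\varphi(z-y)\,dy$. Completing the square gives
$$J(t)+1=\frac{e^{-t/2}t^{a/2-1}}{\Gamma(a)}\int e^{-\sqrt tz}\,\frac{U_a'(z)^2}{U_a(z)}\,dz,$$
so $\beta=a$. The standard exponential law has $\beta=1$ and $J_0=\kappa$.
- For the uniform law on $[-1,1]$, the smoothed density at $-1+\sqrt tz$ is $\frac12\{\Phi(z)-\Phi(z-2/\sqrt t)\}$. By dominated convergence each half-line contributes $(1+o(1))\kappa/(2\sqrt t)$. So $\beta=1$ and $J_0=\kappa$.

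## 3 Main results

From now on,
$$p=\Big\lfloor\frac{\gamma}{1+\beta s/2}\Big\rfloor,\qquad N=\sum_{k\le p}N(d,k),$$
and $r=r_d$ is any positive solution of (1). A solution exists by the intermediate value theorem.

**Theorem 3.1.** *Let Assumptions 1–4 hold, and let $\gamma>\beta s/2$.*

*(i) We have $\mathcal R_d\ge(1+o(1))r_d$ and $\mathcal R_d=O(r_d)$.*

*(ii) If $\gamma\ne1+\beta s$, or if $\beta=2$, then $\mathcal R_d\sim r_d$.*

**Theorem 3.2.** *Let Assumptions 1–3 hold, let the noise be standard exponential, and let $\gamma=1+s$. Then $\liminf\mathcal R_d/r_d>1$.*

**Corollary 3.3.** *Under the conditions of Theorem 3.1(ii), suppose that $J(t)\sim J_0t^{\beta/2-1}$, and put $A_p=\alpha\,p!\,J_0$. Then*
$$\mathcal R_d\sim\mathcal C^\star d^{-\zeta},\qquad\zeta=\min\{2(\gamma-p)/\beta,\ (p+1)s\},$$
*where $\mathcal C^\star>0$ is determined as follows.*

| Range of $\gamma$ | Pinsker constant |
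|---|---|
| $\gamma=p+\beta sp/2$ | $\mathcal C^\star/\bar b_p+A_p(\mathcal C^\star)^{\beta/2}=1$ |
| $p+\beta sp/2<\gamma<p+\beta s(p+1)/2$ | $\mathcal C^\star=A_p^{-2/\beta}$ |
| $\gamma=p+\beta s(p+1)/2$ | $A_p(\mathcal C^\star-\bar b_{p+1})(\mathcal C^\star)^{\beta/2-1}=1$ |
| $\gamma>p+\beta s(p+1)/2$ | $\mathcal C^\star=\bar b_{p+1}$ |

Section 4 analyzes (1), and Section 5 states the main tool. The upper bound is proved in Section 6, the lower bound in Appendix C, and Theorem 3.2 in Appendix D.

**Exact convergence rate.** The plateaus of $\zeta$ still have length one. Their period is now $1+\beta s/2$, and the slope between them is $2/\beta$. For centered noise of finite variance, an estimator linear in the responses has the same risk as under Gaussian noise. Such estimators can therefore lose a power of $d$. For example, take uniform errors and $s=\gamma=4$. Every linear estimator has maximal risk at least of order $d^{-4}$, whereas $\mathcal R_d\sim(\alpha\kappa)^{-2}d^{-6}$.

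**Pinsker constant.** With $\beta=2$ and $J_0=\sigma^{-2}$, the table gives the constants of [5]. For standard exponential errors, or uniform errors on $[-1,1]$, the second row reads
$$\mathcal R_d\sim\kappa^{-2}(N/n)^2\approx1.226\,(N/n)^2.$$
The same integral $\kappa$ governs the Bayes learning curve of the perceptron [19].

## 4 Calculation of $r_d\sim\mathcal C^\star d^{-\zeta}$

It suffices to prove the results along subsequences. We therefore assume that
$$b_{p+1}/r\to b,\qquad r/b_p\to w,\qquad n\Omega(r)/N\to A\in[0,\infty].$$

**Lemma 4.1.** *We have $r\to0$, and one of the following holds.*

*(I) $A=\infty$ and $r\sim b_{p+1}$.*

*(II) $A=0$, $p\ge1$ and $r\sim b_p$.*

*(III) $0<A<\infty$, $p\ge1$, $bw=0$ and $(1-b)(w+A)=1$. In this case $b>0$ is possible only if $\gamma=p+\beta s(p+1)/2$.*

*Proof.* Equation (1) is equivalent to
$$(1-b_{p+1}/r)\,\big(r/b_p+n\Omega(r)/N\big)=1.$$
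Since $b_{p+1}\le r\le b_{p+1}+b_p$ and $b_{p+1}/b_p\to0$, we have $b,w\le1$ and $bw=0$. This gives the three cases. If $p=0$, then $n\Omega(r)\ge d^{\gamma-\beta s/2+o(1)}\to\infty$, so (I) holds. It follows that $r\to0$ in every case. If $b>0$ in (III), then $n\Omega(b_{p+1})\asymp d^p$, which determines $\gamma$. ∎

In case (III), $v=1-b$ is the unique point at which the increasing function
$$v\mapsto v\,\{w+A(v+b)^{\beta/2-1}\}\tag{5}$$
equals one.

*Proof of Corollary 3.3.* If $\gamma>p+\beta s(p+1)/2$, then $r\ge b_{p+1}$ forces (I). Otherwise $n\Omega(b_{p+1})/N$ is bounded above and $n\Omega(b_p)/N$ is bounded below. So (III) holds and $r\asymp d^{-2(\gamma-p)/\beta}$. The identity $(1-b)(w+A)=1$ then gives the first three rows. ∎

## 5 Comparison of kernel regression with the Gaussian sequence model

Case (III) is handled in a Bayesian model, rescaled so that the error is of order one. Fix integers $L>p\ge1$ and constants $M,\delta>0$ and $b\ge0$. We observe $y_i=F(x_i)+\xi_i$ for $i\le n$, where $F$, the design and the noise are independent.

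**(B1)** $F$ is a random polynomial of degree at most $L$. Write $\theta=\mathrm P_{\le p}F$ and $G=\mathrm P_{p+1}F$. Surely $\|F\|\le M$, $\|G\|^2\le b+o(1)$ and $\|\mathrm P_{>p+1}F\|=o(1)$.

**(B2)** The density $q$ of the i.i.d. $\xi_i$ may depend on $d$, and has $\mathcal N(0,\delta)$ as a convolution factor. Its Fisher information is $j=O(N/n)$. For all $v\ge0$,
$$\psi_d(v):=\frac nN\,I(Z;\xi+\sqrt vZ)\to\psi(v),\qquad\text{where }\psi\in C^1[0,\infty).$$

By de Bruijn's identity, the $\psi_d$ are concave, nondecreasing and uniformly Lipschitz. Put $c(v)=2\psi'(v+b)$. In case (III), the noise $\xi=\epsilon/\sqrt r+\sqrt\delta Z$ satisfies (B2) with
$$2\psi'(v)=A(\delta+v)^{\beta/2-1}.\tag{6}$$

We add observations from a Gaussian sequence model,
$$S_h=h\theta+N^{-1/2}\mathbf B_h,\qquad h\ge0,$$
where $\mathbf B$ is an independent standard Brownian motion in the polynomials of degree at most $p$. We also add a variable $\mathcal W$, constructed in Appendix A.3. Let $\mathcal G_{t,h}$ be generated by $\mathcal W$, the first $\lfloor tn\rfloor$ samples and $(S_k)_{k\le h}$. The posterior variance of $\theta$ is
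$$V(t,h)=E\big[\|\theta-E[\theta\mid\mathcal G_{t,h}]\|^2\mid\mathcal G_{t,h}\big].$$

For $k\ge1$, let $\pi_k(a)$ be the isotropic Gaussian law on harmonics of degree $k$ with total variance $a$, conditioned on $\|\cdot\|^2\le a$. Its density is at most twice the Gaussian density, and its entropy differs from the Gaussian entropy by $o(N(d,k))$. If $T\sim\pi_k(a)$, then $\|T\|^2/a\to1$ in probability. Since Gaussian laws maximize entropy for a given variance, any data $D$ satisfy
$$E\|T-E[T\mid D]\|^2\ge(1-o(1))\,a\,e^{-2I(T;D)/N(d,k)}.\tag{7}$$

**Theorem 5.1.** *Assume (B1) and (B2), and let $v_0>0$. In each part below, $\mathcal W$ can be chosen conditionally independent of all other observations given $F$, with $I(F;\mathcal W)=o(N)$.*

*(a) Suppose that $p\ge2$ or $b=0$, that $\psi'>0$, and that $1/\psi'$ is concave. Suppose that surely $w_d\|\mathrm P_pF-F^\circ\|^2\le1$, for a deterministic $F^\circ$ and numbers $0\le w_d\to w$. If $v(w+c(v))>1$ for all $v\ge v_0$, then $\limsup EV(1,h)\le v_0$ for every $h>0$.*

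*(b) Suppose that $F=\theta+G$, with independent $\theta\sim\pi_p(1/w)$ and $G\sim\pi_{p+1}(b)$, where $w>0$. If $h_0>0$ and $v(w+h_0+c(v))<1$ for all $v\le v_0$, then every $\mathcal G_{1,h_0/2}$-measurable $\hat\theta$ satisfies $\|\hat\theta-\theta\|^2\ge v_0-o_P(1)$.*

Informally, while the posterior variance is $v$, a fraction $dt$ of the sample is worth an increase $c(v)\,dt$ of $h$. The proof is in Appendix A.

## 6 The matching upper bound

Fix $\delta\in(0,1)$, and add independent $\mathcal N(0,\delta r)$ noise to the responses. Randomization can be removed at the end by Jensen's inequality.

By (2), replacing $f$ with $\mathrm P_{\le L}f$ changes the law of these data by at most $n\|\mathrm P_{>L}f\|^2/(4\delta r)$ in $\mathsf H^2$. This is $o(r^2)$ for a large fixed $L$. Estimators can be projected onto $\mathcal F$, so losses are bounded and risks change by $o(r)$. We therefore assume that $f$ has degree at most $L$.

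The next two results are proved in Appendix B.

**Lemma 6.1.** *For $\eta,t>0$ there is a bounded function $\chi_t$ such that, for all real $a$,*
$$|E\chi_t(a+\epsilon+\sqrt tZ)-a|\le C_\eta\Big(\frac{a^2}{\sqrt t}+\frac{|a|^3}t\Big),\qquad E\chi_t(a+\epsilon+\sqrt tZ)^2\le\frac{1+\eta+C_\eta a^2/t}{J(t)}.$$

**Proposition 6.2.** *Let $0\le\bar p\le p$ and $\bar N=\sum_{k\le\bar p}N(d,k)$. Suppose that $b_{\bar p+1}\le2r$ and $n\Omega(r)/\bar N\to\bar A\in(0,\infty]$. The following hold for large $d$, uniformly in $f$.*

*(a) For each $\tau>0$, some estimator $f_0$ of degree at most $\bar p$ uses at most $\tau n$ samples and satisfies $E\|f_0-f\|^6\le C_\tau r^3$.*

*(b) Some estimator has risk $O(r)$. If $\bar A=\infty$ or $\beta=2$, then for each $\eta>0$ some estimator has risk at most $b_{\bar p+1}+(1/\bar A+\eta)r$.*

Part (b) settles case (I) with $\bar p=p$. It settles case (II) with $\bar p=p-1$, because $n\Omega(b_p)\ge d^{p+o(1)}$. In case (III) it gives $\mathcal R_d=O(r)$. If $\beta=2$ and $b>0$, it also gives the exact bound, since then $1/A=1-b$.

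By Lemma 4.1, it remains to treat case (III) with $p\ge2$ or $b=0$. Fix $v_0>1-b$. By (5), we can choose $\delta,\tau>0$ so small that
$$v\{w+(1-2\tau)A(\delta+v+b)^{\beta/2-1}\}>1\quad\text{for all }v\ge v_0.$$

**Step 1: localization.** Compute $f_0$ with $\bar p=p$ from $\tau n$ samples, and round it to a fine countable grid. Given $f_0$, use the other samples to estimate $f$ in the compact convex set
$$\{f\in\mathcal F:\ \deg f\le L,\ \|f-f_0\|^2\le M^2r\}.$$
Return $f_0$ if this set is empty. The event that $f$ lies outside it contributes $O(r/M^2)$ to the risk.

By the minimax theorem, it suffices to bound the Bayes risk for an arbitrary sequence of centers $f_0$ and priors on these sets. The variable $F=(f-f_0)/\sqrt r$ satisfies (B1), and $(r/b_p)\|\mathrm P_p(F+f_0/\sqrt r)\|^2\le1$. The function $1/\psi'$ from (6) is concave.

Apply Theorem 5.1(a) to $\lfloor(1-2\tau)n\rfloor$ samples. Given these samples and $\mathcal S=(\mathcal W,(S_k)_{k\le h})$, the Bayes risk for $F$ is at most $v_0+b+o(1)$.

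**Step 2: removing $\mathcal S$.** Let $D_i$ be the first $i$ samples after the pilot. By the chain rule and data processing,
$$\sum_iI(\mathcal S;y_{i+1}\mid x_{i+1},D_i)\le I(\mathcal S;F)\le NhM^2/2+o(N).$$
Hence some term with $i\ge(1-2\tau)n$ is at most $CNh/(\tau n)$. For this $i$, put $\bar F=E[F\mid D_i]$ and $\bar F'=E[F\mid D_i,\mathcal S]$.

Let $(x,y)$ be sample $i+1$ of the rescaled model. For $K\ge1$ and $\eta=1$, define
$$T=r^{-1/2}\chi_{Kr}\big(\sqrt r\,(y-\bar F(x)+\sqrt{K-\delta}\,Z)\big).$$
By Lemma 6.1 and hypercontractivity, $ET^2\le C_Kn/N$. Also, the conditional mean of $T$ given $(F,x,D_i,\mathcal S)$ is within $CK^{-1/2}$ of $F(x)-\bar F(x)$ in $L^1$.

Apply (2) to the conditional laws of $T$ given $(x,D_i)$ and given $(x,D_i,\mathcal S)$. This yields
$$E|\bar F'(x)-\bar F(x)|\le CK^{-1/2}+C_K\sqrt{h/\tau}.$$
By hypercontractivity and $\|\bar F'-\bar F\|\le2M$, the same bound holds for $E\|\bar F'-\bar F\|^2$, with other constants. Take $K$ large and then $h$ small. Since
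$$E\|F-\bar F\|^2=E\|F-\bar F'\|^2+E\|\bar F'-\bar F\|^2,$$
the Bayes risk without $\mathcal S$ has upper limit at most $v_0+b$.

Letting $M\to\infty$ and $v_0\downarrow1-b$ gives $\limsup\mathcal R_d/r\le1$. ∎

## 7 Discussion

The equality of Pinsker bounds for kernel regression and the sequence model, observed in [5], extends to irregular noise in a modified form. Under the conditions of Theorem 3.1(ii), the matching sequence model has noise level $1/(nJ(r_d))$, which depends on the risk itself. Theorem 3.2 shows that this correspondence can fail.

Three questions remain open.

- We have not determined the exact constant at $\gamma=1+\beta s$ when $\beta<2$. Appendix D suggests a variational problem over laws in the second Wiener chaos.
- The estimators of Proposition 6.2 are explicit and rate optimal, and they attain the constant on the plateaus. In case (III) our general argument uses the minimax theorem and gives no efficient algorithm.
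- We assumed that the noise law is known, and we have not studied adaptation to it.

We also left out $\gamma\le\beta s/2$. There $N=1$, and estimating the constant term is a non-regular location problem of the kind studied in [9].

## Appendix A. Proof of Theorem 5.1

### A.1 Smoothed noise

Put $q_a=q(\cdot-a)$. Let $q^{(v)}$ be the density of $\xi+\sqrt vZ$, and let $k_v(a)=\mathrm{KL}(q_a\|q^{(v)})$. Then $Ek_v(\sqrt vZ)=(N/n)\psi_d(v)$.

**Lemma A.1.** *With $C$ depending only on $\delta$,*
$$\int q_a\log^2\frac{q_a}{q^{(v)}}\le Cj(1+a^2+v)^3,\qquad|k_v(a)-k_v(a')|\le Cj|a-a'|(1+a^2+a'^2+v)^{3/2}.$$

*Proof.* Put $\iota=\log\{q(\xi)/q^{(v)}(\xi+a)\}$ and $\dot\ell=q'/q$. Gaussian smoothing gives $(\log q)''\ge-1/\delta$. With Jensen's inequality, this implies $\iota\le|a\dot\ell(\xi)|+(a^2+v)/(2\delta)$.

For all real $\iota$ we have $|\iota|\le(2+\iota_+)|1-e^{-\iota/2}|$. Therefore
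$$|\iota|\le\Big(2+\frac{a^2+v}{2\delta}\Big)|1-e^{-\iota/2}|+|a\dot\ell(\xi)|.$$
By (2) and convexity, $E(1-e^{-\iota/2})^2=\mathsf H^2(q_a,q^{(v)})\le j(a^2+v)/4$. This proves the first bound.

Since $\mathrm{KL}(q_{a'}\|q_a)\ge0$,
$$k_v(a)-k_v(a')\le\int(q_a-q_{a'})\log(q_a/q^{(v)}).$$
Apply (2) and the first bound. Under $q_{a'}$, write the logarithm as $\log(q_{a'}/q^{(v)})-\log(q_{a'}/q_a)$. Finally exchange $a$ and $a'$. ∎

### A.2 A conditional central limit theorem

Write $x=g/|g|$ with $g\sim\mathcal N(0,I_{d+1})$. The radii carry no information, so we may regard the vectors $g_i$ as observed.

Identify harmonics of degree $k$ isometrically with traceless symmetric $k$-tensors. The harmonic with tensor $T$ takes the value
$$\frac{(E|g|^{2k})^{1/2}}{|g|^k}\,\frac{I_k(T)}{\sqrt{k!}},$$
where $I_k$ is the multiple Wiener–Itô integral with respect to $g$. The first factor tends to one in probability.

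Let $[T]$ be the largest operator norm of the unfoldings of $T$ into $(d+1)^l\times(d+1)^{k-l}$ matrices, for $1\le l<k$. Put $[T]=0$ if $k=1$. Every nontrivial contraction of $T$ with itself has norm at most $[T]\|T\|$.

We use the fourth moment theorem [22, 23] in the following form. If symmetric tensors of two distinct fixed orders have bounded norms and $[\,\cdot\,]\to0$, then their integrals are asymptotically independent centered Gaussian variables with the corresponding variances.

Let $U\subset\mathbb R^{d+1}$ be a subspace of dimension $m$, and let $z$ be the projection of $g$ onto $U$. Write $T^\perp$ for the restriction of $T$ to $U^\perp$. For a polynomial $u$ with tensors $u_p,u_{p+1}$ in degrees $p,p+1$, define
$$Q_z(u)=\|u_p+\sqrt{p+1}\,u_{p+1}(z,\cdot)\|^2+\|u_{p+1}^\perp\|^2.$$
This quadratic form has operator norm at most $C(1+|z|^2)$. If $\|u\|$ is bounded, then $Q_z(u)$ is a nonnegative quadratic polynomial in $z$ with bounded mean, so all its moments are bounded.

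**Lemma A.2.** *Let $u=u_d$ have degree at most $L$ and bounded norm, and let its components outside degrees $p,p+1$ tend to zero. Suppose that $p\ge2$ or $m=0$, and that*
$$[u_{p+1}^\perp]\to0,\qquad(1+m)\Big([u_p]+\sup_{e\in U,\,|e|\le1}[u_{p+1}(e,\cdot)]\Big)\to0.$$
*Then $E_zQ_z(u)=\|u\|^2+o(1)$, and for every real $\lambda$,*
$$E\big|E[e^{i\lambda u(x)}\mid z]-e^{-\lambda^2Q_z(u)/2}\big|\to0.$$

*Proof.* Use an orthonormal basis adapted to $U$. The entries of $u_p$ with an index in $U$ have total square $O(m[u_p]^2)=o(1)$. The entries of $u_{p+1}$ with at least two indices in $U$ have total square $O(m^2\sup_e[u_{p+1}(e,\cdot)]^2)=o(1)$. This gives the first claim.

Discarding these entries, we obtain
$$u(x)=\frac{I_p\big((u_p+\sqrt{p+1}\,u_{p+1}(z,\cdot))^\perp\big)}{\sqrt{p!}}+\frac{I_{p+1}(u_{p+1}^\perp)}{\sqrt{(p+1)!}}+o_P(1).$$
Both integrals are taken with respect to $g-z$, which is independent of $z$. In probability over $z$, both tensors have $[\,\cdot\,]\to0$, and their squared norms sum to $Q_z(u)+o(1)$. Apply the fourth moment theorem conditionally on $z$. ∎

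### A.3 The variable $\mathcal W$ and the posterior

The variable $\mathcal W$ has three parts.

1. **A subspace $U$.** In part (a) with $p\ge2$, take the leading $m=\lfloor\log d\rfloor$ left singular vectors of the first unfolding of $G$. Round them to a $d^{-1}$-net of the sphere, and let $U$ be their span. The first unfolding of $G^\perp$ then has operator norm $O(m^{-1/2})$. In all other cases $U=\{0\}$, and $[G]\to0$ in probability.
2. **A weak observation of $G$.** Reveal $h_*$, uniform on $[d^{-1/2},2d^{-1/2}]$, and $h_*G+N^{-1/2}\mathbf B'_{h_*}$. Here $\mathbf B'$ is a new Brownian motion.
3. **Quadratic statistics.** Let $e_1,\dots,e_m$ be an orthonormal basis of $U$. Reveal $\|G^\perp\|^2$ and the Gram matrix of $\mathrm P_pF,G(e_1,\cdot),\dots,G(e_m,\cdot)$, rounded to multiples of $1/d$.

Thus
$$I(F;\mathcal W)=O\big(md\log d+Nd^{-1/2}+(1+m^2)\log d\big)=o(N).$$
The first term is the reason for the condition $p\ge2$.

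At a point $(t,h)$, write $\mathcal G=\mathcal G_{t,h}$ and
$$\bar F=E[F\mid\mathcal G],\qquad u=F-\bar F,\qquad v(z)=E[Q_z(u)\mid\mathcal G],\qquad\Psi=E_z\psi(v(z)).$$
Both $V$ and $\Psi$ are bounded.

Let $\Sigma_\theta$ and $\Sigma_G$ be the posterior covariances. The posterior mean of $\theta$ is a martingale in $h$ with diffusion matrix $\sqrt N\Sigma_\theta$. Hence
$$N\int_0^\infty E\operatorname{tr}\Sigma_\theta^2\,dh\le M^2.$$
The same identity in $h_*$ gives $E\operatorname{tr}\Sigma_G^2=O(d^{-1/2})$ at every $(t,h)$.

Call $(t,h)$ *good* if $h\ge d^{-1/2}$ and $E\operatorname{tr}\Sigma_\theta^2\le N^{-1/2}$. For every $t$, the remaining values of $h$ have measure $O(d^{-1/2})$. In the rest of this appendix, a random $o(1)$ tends to zero in $L^1$, uniformly over the good points involved.

**Lemma A.3.** *At good points the following hold.*

*(i) $\|\mathrm P_{\le p}u\|^2=V+o(1)$, $Q_z(u)=v(z)+o(1)$, and $E_zv(z)\le V+b+o(1)$.*

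*(ii) Consider the law of $u(x)$ given $(F,\mathcal G,z)$, and its law given $(\mathcal G,g)$. For each of them and each fixed $k$, the $k$-Wasserstein distance to $\mathcal N(0,v(z))$ tends to zero in every moment.*

*(iii) Let primes refer to a good point $(t',h')$ with $t'\ge t$ and $h'\ge h$. Then $V'\le V+o(1)$. Moreover,*
$$2(\Psi-\Psi')\ge c(V)(V-V')-o(1)\quad\text{in part (a)},\tag{8}$$
$$2(\Psi-\Psi')\le c(V')(V-V')+o(1)\quad\text{in part (b)}.\tag{9}$$

*Proof.* We first check the hypotheses of Lemma A.2. Since $S_h$ is observed,
$$\mathrm P_{\le p}u=-\frac{\mathbf B_h-E[\mathbf B_h\mid\mathcal G]}{h\sqrt N}.$$
So the expectation of any seminorm of $\mathrm P_{\le p}u$ is at most $2/\sqrt{Nh}$ times its expectation for a standard Gaussian vector. The same holds for $u_{p+1}$, with $h_*$ in place of $h$.

A standard Gaussian harmonic is an orthogonal projection of a tensor with i.i.d. Gaussian entries. By Jensen's inequality, the usual operator norm bounds for Gaussian matrices and trilinear forms apply to it. Each of the following therefore has expectation $O(d^{(p-1)/2}/\sqrt{Nd^{-1/2}})=O(d^{-1/4})$:

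- $\|\mathrm P_{<p}u\|$ and $[u_p]$;
- $\sup_{|e|\le1}[u_{p+1}(e,\cdot)]$;
- the operator norms of the unfoldings of $u_{p+1}$ with $2\le l\le p-1$.

The first and last unfoldings of $u_{p+1}^\perp$ tend to zero by the choice of $U$ and convexity. Thus $u$ satisfies the hypotheses of Lemma A.2 in probability.

(i) Write $Q_z(u)=Q_z(F)-Q_z(\bar F)-2Q_z(u,\bar F)$. The first two terms are determined by $(\mathcal G,z)$, up to a rounding error $o(1)$. The last is $o(1)$: the posterior covariances have polynomially small operator norms, while the moments of $|z|$ are polylogarithmic. Taking conditional expectations gives $Q_z(u)=v(z)+o(1)$. The same argument applies to $\|u_p\|^2$. The last claim follows from Lemma A.2.

(ii) Let $u_1,u_2$ be conditionally independent posterior copies of $u$. The covariance bound gives $Q_z(u_1,u_2)=o(1)$, so $Q_z(u_1-u_2)=2v(z)+o(1)$. Lemma A.2 for $u_1$ gives convergence of the first conditional characteristic function. For the second, use
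$$E\big|E[e^{i\lambda u(x)}\mid\mathcal G,g]-e^{-\lambda^2v(z)/2}\big|^2=E\big[(e^{i\lambda u_1(x)}-e^{-\lambda^2v(z)/2})(e^{-i\lambda u_2(x)}-e^{-\lambda^2v(z)/2})\big].$$
The right side tends to zero by Lemma A.2, applied to $u_1$, $u_2$ and $u_1-u_2$. All moments of $u(x)$ and $v(z)$ are bounded, so weak convergence improves to the stated Wasserstein convergence.

(iii) Put $\Delta=\bar F'-\bar F$, so that $u=u'+\Delta$. Since $\Delta$ is $\mathcal G'$-measurable, the covariance bound removes the cross terms. By (i),
$$V-V'=\|\Delta_p\|^2+o(1),\qquad v(z)-v'(z)=Q_z(\Delta)+o(1).$$
In part (a), concavity of $\psi$ and the Cauchy–Schwarz inequality give
$$\Psi-\Psi'\ge E_z[\psi'(v(z))Q_z(\Delta)]-o(1)\ge\frac{\big(E_z\sqrt{Q_z(\Delta)}\big)^2}{E_z[1/\psi'(v(z))]}-o(1).$$
Since $Ez=0$, Jensen's inequality bounds the numerator below by $\|\Delta_p\|^2$. Since $1/\psi'$ is concave and nondecreasing, the denominator is at most $1/\psi'(V+b)+o(1)$. This proves (8).

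In part (b), Lemma A.1 bounds the information in each sample by $O(j)$. So for bounded $h$ we have $I(F;\mathcal G)=O(N)=o(N(d,p+1))$. By (7), the posterior variance of $G$ tends to $b$. Since $U=\{0\}$, we get $\Psi=\psi(V+b)+o(1)$, and (9) follows from concavity. ∎

### A.4 A transport identity

**Lemma A.4.** *Let $0\le t<t'\le1$ and $c\ge0$. Let $\omega$ be smooth with compact support in $(0,\infty)$. Then*
$$\int\big[V(t',h)-V(t,h+c(t'-t))\big]\omega(h)\,dh=-\int_t^{t'}\!\!\int(2\Psi-cV)\big(\tau,h+c(t'-\tau)\big)\,\omega'(h)\,dh\,d\tau+o(1).$$

*Proof.* Let $N\Lambda(t,h)$ be the logarithm of the density of the posterior given $\mathcal G_{t,h}$ with respect to the posterior given $\mathcal W$, evaluated at the true $F$. We compute the increments of $\Lambda$ in both variables.

*Increments in $h$.* Itô's formula gives
$$d_h\Lambda=\tfrac12\|\mathrm P_{\le p}u\|^2dh+N^{-1/2}\langle\mathrm P_{\le p}u,d\mathbf B_h\rangle.$$
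By Lemma A.3(i), for every test function $\phi$ and uniformly in $t$,
$$-2\int\Lambda(t,h)\phi'(h)\,dh=\int V(t,h)\phi(h)\,dh+o(1).\tag{10}$$

*Increments in $t$.* Sample $i$ adds $\log\{q(\xi_i)/\mathsf p_i(y_i)\}$ to $N\Lambda$, where $\mathsf p_i$ is the predictive density given the past and $g_i$. Put $\tilde{\mathsf p}_i=q^{(v(z_i))}(\cdot-\bar F(x_i))$, with $v$ and $\bar F$ computed before sample $i$. Split the increment as
$$\log\frac{q(\xi_i)}{\tilde{\mathsf p}_i(y_i)}-\log\frac{\mathsf p_i(y_i)}{\tilde{\mathsf p}_i(y_i)}.$$

Condition on $F$ and the past. By Lemma A.1, the first term has second moment $O(j)$. Its mean is $E_gk_{v(z)}(u(x))$. At good points, Lemmas A.1 and A.3(ii) show that this mean is $(N/n)(\Psi+o(1))$. At all points it is $O(N/n)$. The sum of the centered first terms is a martingale with variance $O(nj)=O(N)$.

The sum of the second terms is a log-likelihood ratio between two laws of the observations. Its $L^1$ norm is therefore at most $2+\sum_iE\,\mathrm{KL}(\mathsf p_i\|\tilde{\mathsf p}_i)$. Couple the two mixing laws, and use convexity of relative entropy and Lemma A.1 with $v=0$. By Lemma A.3(ii), each summand is $o(N/n)$ at good points. It is $O(N/n)$ at all points.

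Put $\tilde\Lambda(t,h)=\Lambda(0,h)+\int_0^t\Psi(\tau,h)\,d\tau$. We have shown that $\int E|\Lambda-\tilde\Lambda|\,dh\to0$ over bounded intervals, uniformly in $t$. Hence (10) also holds for $\tilde\Lambda$.

Now take $\phi(\tau,h)=\omega(h-c(t'-\tau))$, so that $\partial_\tau\phi=c\,\partial_h\phi$. Then
$$\frac d{d\tau}\Big(-2\int\tilde\Lambda\,\partial_h\phi\Big)=-2\int\Psi\,\partial_h\phi-2c\int\tilde\Lambda\,\partial_h^2\phi=-\int(2\Psi-cV)\,\partial_h\phi+o(1).$$
Integrate over $[t,t']$ and apply (10) at both ends. ∎

We use this lemma with unimodal probability densities $\omega$. The positive and negative parts of $\omega'$ then have equal mass, and the positive part lies to the left. So $\int(2\Psi-cV)\omega'$ is a positive multiple of an average of the differences $2(\Psi-\Psi')-c(V-V')$ that appear in (8) and (9).

### A.5 Proof of part (a)

Define
$$h^+(t,v)=\inf\Big\{h\ge0:\int_h^{h'}E(V(t,k)-v)_+\,dk\to0\text{ for all }h'>h\Big\}.$$

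At $t=0$, estimate the component of degree $p$ by $(w_dF^\circ+\mathrm P_pS_h)/(w_d+h)$, and the lower degrees by $\mathrm P_{<p}S_h/h$. The loss is at most $1/(w+h)+o(1)$. Hence $h^+(0,v)\le(1/v-w)_+$.

We claim that, for $t<t'$,
$$h^+(t',v)\le\max\{h^+(t,v'),\ h^+(t,v)-(t'-t)c(v')\}.\tag{11}$$
Take $c=c(v')$, and take $\omega$ supported just to the right of this maximum. By monotonicity, $V\le v'+o(1)$ on the region that occurs in Lemma A.4. By (8), the right side of that lemma is at most $o(1)$. Hence $\int V(t',h)\omega(h)\,dh\le v+o(1)$. Monotonicity in $h$ gives (11).

By continuity, there is $\varrho>1$ with $c(\varrho v)\ge1/v-w$ for $v_0\le v\le M^2$. For $v\ge M^2$ we always have $h^+=0$. Put $t_k=1-\varrho^{-k}$. Induction on $k$, using (11) with $v'=\varrho v$, gives
$$h^+(t_k,v)\le\varrho^{-k}(1/v-w)_+\qquad\text{for all }v\ge v_0.$$
Therefore $h^+(1,v_0)=0$. Since $EV(1,h)$ is nonincreasing in $h$, part (a) follows. ∎

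### A.6 Proof of part (b)

Define
$$h^-(t,v)=\sup\Big\{h\ge0:\int_0^hE(v-V(t,k))_+\,dk\to0\Big\}.$$
As above, $V(0,h)\le1/(w+h)+o(1)$. Also $I(\theta;\mathcal G_{0,h})\le\frac N2\log(1+h/w)+o(N)$, so (7) gives the matching lower bound on $EV(0,h)$. Thus $h^-(0,v)\ge1/v-w$.

Repeat the proof of (11), with (9) in place of (8) and with $\omega$ supported just to the left of the bound below. This gives
$$h^-(t',v)\ge\min\{h^-(t,v),\ h^-(t',v')\}-(t'-t)c(v').\tag{12}$$
Here $v'=0$ is allowed, with $h^-(t',0)=\infty$.

Choose $\varrho>1>\vartheta$ such that $c(v/\varrho)\le\vartheta(1/v-w-h_0)$ on $(0,v_0]$. Choose a step $\tau$, the reciprocal of an integer, with $\tau c(0)\le(1-\vartheta)(\varrho-1)/v_0$. We show by induction over $t=0,\tau,\dots,1$ that
$$h^-(t,v)\ge\underline h(t,v):=h_0+(1-\vartheta t)(1/v-w-h_0)\qquad(0<v\le v_0).$$
First, (12) with $v'=0$ gives $h^-(t+\tau,v/\varrho)\ge\underline h(t,v/\varrho)-\tau c(0)\ge\underline h(t,v)$. Then (12) with $v'=v/\varrho$ gives $h^-(t+\tau,v)\ge\underline h(t+\tau,v)$.

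So $h^-(1,v_0)\ge h_0$. There are therefore good points $(1,h_d)$, with $h_0/2\le h_d\le h_0$, at which $V\ge v_0-o(1)$. We may assume $\|\hat\theta\|\le M$. By Lemma A.3(i) and the covariance bound,
$$\|\theta-\hat\theta\|^2\ge\|\mathrm P_{\le p}u\|^2+2\langle\mathrm P_{\le p}u,\mathrm P_{\le p}\bar F-\hat\theta\rangle=V+o(1).\qquad∎$$

## Appendix B. Proof of results in Section 6

### B.1 Proof of Lemma 6.1

Let $q$ be the density of $\epsilon+\sqrt tZ$, let $\dot\ell=q'/q$, and write $J=J(t)$. Split the Gaussian term into two independent halves. Then $q''/q$ is the conditional expectation of the product of the scores of $\epsilon+\sqrt{t/2}\,Z$ and of the other half. By (3),
$$E(q''/q)^2\le2J(t/2)/t\le CJ/t.$$
The identity $\int(\dot\ell^3q)'=0$ reads $2E\dot\ell^4=3E[\dot\ell^2q''/q]$. Hence $E\dot\ell^4\le CJ/t$.

Let $\chi^0$ be $-\dot\ell$ clipped to $[-B/\sqrt t,B/\sqrt t]$, and put $\mathsf e(a)=\int\chi^0q_a$. Then
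$$\mathsf e'(0)\ge J-tE\dot\ell^4/B^2\ge J(1-C/B^2).$$
By (2),
$$\|\chi^0-\mathsf e(0)\|_{L^2(q_a)}\le\sqrt J+\frac{2B}{\sqrt t}\,\mathsf H(q_a,q)\le\sqrt J\Big(1+\frac{B|a|}{\sqrt t}\Big).$$
The Cauchy–Schwarz inequality now gives $|\mathsf e''(a)|\le CJt^{-1/2}(1+B|a|/\sqrt t)$. Take $\chi_t=(\chi^0-\mathsf e(0))/\mathsf e'(0)$, with $B$ large in terms of $\eta$. ∎

### B.2 Proof of Proposition 6.2

Let $\mathsf K$ be the kernel of the projection $\mathrm P_{\le\bar p}$. The addition formula gives $\|\mathsf K(x,\cdot)\|^2=\bar N$. Given $f_0$ of degree at most $\bar p$, a level $t\ge r$ and $n'$ new samples, define
$$f_1=f_0+\frac1{n'}\sum_i\chi_t\big(y_i^{(t)}-f_0(x_i)\big)\,\mathsf K(x_i,\cdot).$$
Here $y_i^{(t)}$ is the response with added Gaussian noise of total variance $t$. Put $e=\|f-f_0\|$. Lemma 6.1 and hypercontractivity give
$$E\|f_1-f\|^2\le b_{\bar p+1}+C_\eta\Big(\frac{e^4}t+\frac{e^6}{t^2}\Big)+\frac{\bar N(1+\eta+C_\eta e^2/t)}{n'J(t)}.\tag{13}$$

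(a) Put $v_k=4^kr$, and let $k_0$ be the first index with $v_{k_0}\ge b_0$. Start from the zero function, and run stages $k=k_0,k_0-1,\dots,k_1$, where $k_1\ge7$ is fixed below.

Suppose that $e^2\le v_k$ at stage $k$. Take $t=Kv_k$ and $n'=\lceil K'\bar N/\Omega(v_k)\rceil$. For large constants $K$ and then $K'$, the bound (13) is at most $v_k/1000$.

Compute $7k$ independent copies of $f_1$. Select the copy that is the center of the smallest ball containing more than half of them, as in [24]. Accept it unless it is farther than $2\sqrt{v_k}$ from the current estimate.

Each copy is within $\sqrt{v_k}/6$ of $f$ with probability at least $0.96$. So the new squared error is at most $v_{k-1}$, except with probability at most $2^{-7k}$. If the first failure occurs at stage $k$, the final error is at most $5\sqrt{v_k}$. Therefore
$$E\|f_0-f\|^6\le v_{k_1}^3+5^6\sum_k2^{-7k}v_k^3=O(r^3).$$
By (3), the number of samples used is at most $C\bar N\,\Omega(r)^{-1}\sum_{k\ge k_1}k2^{-\beta k/2}$. This is below $\tau n$ for a large fixed $k_1$.

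(b) Apply (13) to this $f_0$, with the remaining samples and $t=Kr$. The risk is at most
$$b_{\bar p+1}+r\Big\{\frac{C_{\eta,\tau}}K+\frac{(1+\eta+C_{\eta,\tau}/K)\,K^{1-\beta/2}}{(1-\tau)\bar A}+o(1)\Big\}.$$
Choose $\eta$ and $\tau$ small, and then $K$ large. ∎

## Appendix C. Proof of the lower bound in Theorem 3.1

### C.1 Cases (I) and (II)

Take $k=p+1$ in case (I) and $k=p$ in case (II). Then $r\sim b_k$ and $n\Omega(b_k)=o(N(d,k))$. In case (I), the latter holds because $\gamma<(p+1)(1+\beta s/2)$.

Use the prior $\pi_k(b_k)$, which is supported in $\mathcal F$. Under the unconditioned Gaussian prior, $f(x)\sim\mathcal N(0,b_k)$ for each $x$. Take the law of $\epsilon+\sqrt{b_k}Z$ as a reference for each response. This bounds the information in the data by $2n\mathsf I(b_k)$, which is $o(N(d,k))$ by (4). Now (7) gives $\mathcal R_d\ge(1-o(1))b_k$.

### C.2 Case (III)

Theorem 5.1 concerns smoothed noise, and smoothing can only increase the risk. The next lemma bounds this increase. Put $F=f/\sqrt r$. Let $D^\delta$ be the data with noise $\epsilon/\sqrt r+\sqrt\delta Z$, and let $\mathcal E_\delta(h)$ be the Bayes risk for $\theta$ given $(D^\delta,S_h)$.

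**Lemma C.1.** *Consider any priors under which $F$ has bounded degree and bounded norm. Then $I(F;D^0)=O(N)$, and for $\delta,h>0$,*
$$\mathcal E_0(0)\ge\mathcal E_\delta(h)-\frac{2A\delta^{\beta/2}}{\beta h}-o(1).$$

*Proof.* Let $\mathbf Z$ be the vector of added Gaussian variables. By data processing and the chain rule, for every $k\ge0$,
$$0\le I(F;D^0\mid S_k)-I(F;D^\delta\mid S_k)\le I(\mathbf Z;D^\delta\mid F,S_k)=n\mathsf I(\delta r).$$
By (4), $n\mathsf I(\delta r)/N\to A\delta^{\beta/2}/\beta$. Lemma A.1 gives $I(F;D^\delta)=O(N)$, which proves the first claim.

The I–MMSE formula [25] states that $I(F;S_h\mid D^\delta)=\frac N2\int_0^h\mathcal E_\delta$, also for $\delta=0$. Expand $I(F;D^\delta,S_h)$ by the chain rule in both orders, and subtract the same expansion for $\delta=0$. This gives
$$\frac N2\int_0^h(\mathcal E_\delta-\mathcal E_0)\le n\mathsf I(\delta r).$$
Both functions are nonincreasing, so the second claim follows. ∎

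Fix $v_0<1-b$. Choose $w'>w$, and choose $b'<b$ if $b>0$ and $b'=0$ otherwise. By (5), if $w',b'$ are close to $w,b$ and $h_0$ is small, then
$$v\{w'+h_0+A(v+b')^{\beta/2-1}\}<1\quad\text{on }(0,v_0].$$
Let $\theta\sim\pi_p(1/w')$ and $G\sim\pi_{p+1}(b')$ be independent. Since $bw=0$, the function $\sqrt r(\theta+G)$ lies in $\mathcal F$ for large $d$.

Theorem 5.1(b) and (6) give $\liminf\mathcal E_\delta(h_0/2)\ge v_0$ for every $\delta>0$. Apply Lemma C.1 and let $\delta\to0$, which gives $\liminf\mathcal E_0(0)\ge v_0$. By (7) and $I(F;D^0)=O(N)$, the Bayes risk for $G$ tends to $b'$. Hence $\liminf\mathcal R_d/r\ge v_0+b'$, and this can be made arbitrarily close to one. ∎

## Appendix D. Proof of Theorem 3.2

Here $\beta=p=1$. The calculation in Section 4 shows that we are in case (III), with $w=0$, $0<b<1$, $A(1-b)=1$ and $n\sqrt r\asymp d$.

For $e\in\mathbb S^d$, let $X_e$ be the positive multiple of $(d+1)\langle e,x\rangle^2-1$ with norm one. It is a harmonic of degree two, and $-1\le X_e\le d$ for large $d$. The variable $X_e(x)$ has exponential tails, uniformly in $d$. It converges in law to $X=(Z'^2-1)/\sqrt2$, where $Z'$ is standard normal.

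We show that a term $-\lambda X_e$ lowers the Fisher information more than a Gaussian term of the same variance, and that the data cannot locate it.

### D.1 Skewness lowers the information

For a variable $Y$ with smooth distribution function $\Gamma$, put $\mathcal J(Y)=\int\Gamma'^2/\Gamma$. Then $\mathcal J(Z)=\kappa$ and $\mathcal J(aY)=\mathcal J(Y)/a$ for $a>0$.

**Lemma D.1.** *(i) For fixed $v,\lambda>0$, the Fisher information of $\epsilon/\sqrt r+\sqrt vZ-\lambda X_e(x)$ is asymptotic to $\sqrt r\,\mathcal J(\sqrt vZ-\lambda X)$.*

*(ii) For some $c_0>0$ and all small $\lambda>0$, we have $\mathcal J(\sqrt{1-\lambda^2}Z-\lambda X)\le\kappa-c_0\lambda^3$.*

*Proof.* (i) Put $Y=\sqrt vZ-\lambda X_e(x)$ and $\mathsf a(y)=E[e^{\sqrt rY};Y\le y]$. The density of $\epsilon/\sqrt r+Y$ is $\sqrt re^{-\sqrt ry}\mathsf a(y)$. Its Fisher information is
$$\sqrt r\int e^{-\sqrt ry}\,\frac{\mathsf a'(y)^2}{\mathsf a(y)}\,dy-r.$$
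The function $\mathsf a$ is a weighted mixture of translates of $\Phi(\cdot/\sqrt v)$. By the Cauchy–Schwarz inequality, $\mathsf a'^2/\mathsf a$ is at most the same mixture of translates of $v^{-1}(\varphi^2/\Phi)(\cdot/\sqrt v)$. This bound decays exponentially, uniformly in $d$, so dominated convergence applies.

(ii) Now $\Gamma(y)=E\Phi((y+\lambda X)/\sqrt{1-\lambda^2})$. The same Cauchy–Schwarz bound shows that the range $|y|>\log(1/\lambda)$ contributes $O(\lambda^4)$.

On the remaining range, discard the event $|X|>\lambda^{-1/2}$, whose probability is exponentially small in $\lambda^{-1/2}$, and expand in $\lambda$. Since $EX=0$, $EX^2=1$ and $EX^3=2\sqrt2$,
$$\Gamma=\Phi+\tfrac{\sqrt2}3\lambda^3\varphi''+O(\lambda^{7/2}\varphi),\qquad\Gamma'=\varphi+\tfrac{\sqrt2}3\lambda^3\varphi'''+O(\lambda^{7/2}\varphi).$$
Put $\mathsf m=\varphi/\Phi$, so that $\mathsf m'=-y\mathsf m-\mathsf m^2$. Then $\mathcal J=\kappa+\frac{\sqrt2}3\lambda^3\Xi+o(\lambda^3)$, where
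$$\Xi=\int(2\mathsf m\varphi'''-\mathsf m^2\varphi'')=E\big[\{(Z+\mathsf m(Z))^2-Z^2\}(Z^2-1)\big].$$

We claim that $0\le(y+\mathsf m(y))^2-y_+^2\le1.2$. For $y\le0$, the function $y+\mathsf m(y)=E[y-Z\mid Z<y]$ is positive and increasing, so its square is at most $2/\pi$. For $y\ge0$, we have $2y\mathsf m+\mathsf m^2\le4\varphi(1)+2/\pi<1.2$.

Finally $E[(Z_+^2-Z^2)(Z^2-1)]=-1$ and $E(Z^2-1)_+=2\varphi(1)<1/2$. Hence $\Xi<-0.4$. ∎

### D.2 The direction cannot be found

Let $\mathbb P$ be the law of $(x_i,-\lambda X_e(x_i)+\epsilon_i/\sqrt r)_{i\le n}$, with $e$ uniform on $\mathbb S^d$. Let $\mathbb Q$ be the law obtained when the $X_e(x_i)$ are replaced by i.i.d. copies independent of the design.

**Lemma D.2.** *For small fixed $\lambda>0$, $\mathbb P$ is contiguous to $\mathbb Q$, and the posterior mean of $X_e$ under $\mathbb P$ tends to zero in mean square.*

*Proof.* We use a truncated second moment; compare [26]. Put $W=-\lambda X_e$ and
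$$\tilde\Gamma(y)=E\big[e^{\sqrt r(W(x)-y)};W(x)\le y\big]\le P(W(x)\le y).$$
Under $\mathbb Q$, a response has density $\sqrt r\,\tilde\Gamma$. The likelihood ratio of one sample is
$$\mathsf l_e(x,y)=e^{\sqrt r(W(x)-y)}\mathbf 1\{W(x)\le y\}/\tilde\Gamma(y).$$

For $y\ge\lambda$ we have $\|\mathsf l_e(\cdot,y)\|^2=1+O(r)$. For $y<\lambda$, use $\mathsf l_e\le1/\tilde\Gamma$ and $E_x\mathsf l_e=1$. For large $d$ this gives
$$E_y\|\mathsf l_e(\cdot,y)\|_{L^{4/3}}^2\le1+O(r)+\sqrt r\int_{-\infty}^\lambda\tilde\Gamma^{1/2}\le1+C\lambda\sqrt r,\qquad E_y\|\mathsf l_e(\cdot,y)\|^2\le Cd,\tag{14}$$
where $C$ does not depend on $\lambda$.

Put $c_k=E_y\|\mathrm P_k\mathsf l_e(\cdot,y)\|^2$. Then $c_0=1$, and $c_k=0$ for odd $k$. By (14) and Beckner's inequality,
$$\sum_{k\ge2}3^{-k}c_k\le C\lambda\sqrt r,\qquad\sum_kc_k\le Cd.$$

Let $\rho=\langle e,e'\rangle$, and let $\Pi_k$ be the Gegenbauer polynomial with $\Pi_k(1)=1$. The Funk–Hecke formula gives $E_{\mathbb Q}\mathsf l_e\mathsf l_{e'}=\sum_kc_k\Pi_k(\rho)$. Laplace's integral states that $\Pi_k(\rho)=E(\rho+i\sqrt{1-\rho^2}\,T)^k$, where $T$ is a coordinate of a uniform point of $\mathbb S^{d-1}$. Split according to whether $\rho^2+T^2\le1/9$. For $k\ge2$ and $|\rho|\le1/4$, this gives
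$$|\Pi_k(\rho)|\le9(\rho^2+1/d)3^{-k}+2e^{-d/50}.$$
The likelihood ratio $\mathsf L_e$ of all $n$ samples therefore satisfies
$$E_{\mathbb Q}\mathsf L_e\mathsf L_{e'}\le2e^{C\lambda(d\rho^2+1)}\qquad(|\rho|\le1/4).\tag{15}$$

Put $\tilde{\mathsf L}_e=\mathsf L_e\mathbf 1\{\mathsf L_e\le e^{d/100}\}$. By (14), $E_{\mathbb Q}\mathsf L_e^{4/3}\le e^{C\lambda d}$. So $E_{\mathbb Q}(\mathsf L_e-\tilde{\mathsf L}_e)\to0$ for small $\lambda$.

Pairs with $|\rho|>1/4$ contribute at most $2e^{d/100-d/32}$ to $E_{e,e'}E_{\mathbb Q}\tilde{\mathsf L}_e\tilde{\mathsf L}_{e'}$. For small $\lambda$, the right side of (15) has a bounded second moment in $\rho$. Thus $E_e\tilde{\mathsf L}_e$ is bounded in $L^2(\mathbb Q)$, which proves contiguity.

Let $\hat X$ be the posterior mean, so that $\|\hat X\|\le1$. Since $\langle X_e,X_{e'}\rangle=\Pi_2(\rho)\to0$ in probability,
$$E\|\hat X\|^2=E\langle X_e,\hat X\rangle\le o(1)+\Big(E_{e,e'}\big[|\Pi_2(\rho)|\,E_{\mathbb Q}\tilde{\mathsf L}_e\tilde{\mathsf L}_{e'}\big]\Big)^{1/2}\to0.\qquad∎$$

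### D.3 Final result

Fix a small $\lambda>0$. For $b'\in[b/2,b)$ and $w'>0$, take
$$F=\theta+G_0-\lambda X_e,\qquad\theta\sim\pi_1(1/w'),\quad G_0\sim\pi_2(b'-\lambda^2),$$
with $\theta$, $G_0$ and $e$ independent. Then $\|F\|$ is bounded, and $\sqrt rF\in\mathcal F$ with probability tending to one. So $\mathcal R_d/r$ is at least the Bayes risk for $F$ minus $o(1)$.

Consider the null model, with regression function $\theta+G_0$ and i.i.d. noise $\epsilon/\sqrt r+\sqrt\delta Z-\lambda X_e(x')$. Here $x'$ is uniform and independent of the design, and $0<\delta\le1$. By Lemma D.1(i), this model satisfies (B2), and
$$c(v)=\frac A\kappa\,\mathcal J\big(\sqrt{v+b'+\delta-\lambda^2}\,Z-\lambda X\big).$$
By Lemma D.1(ii) and scaling,
$$c(v)\le(1-c_1\lambda^3)A(v+b')^{-1/2}\qquad(0\le v\le1),$$
where $c_1>0$ does not depend on $b'$ or $\delta$. Since $A(1-b)=1$, we can choose $v_0\in(1-b,1)$, then $b'$ close to $b$, and then small $w'$ and $h_0$, such that
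$$v_0+b'>1,\qquad v(w'+h_0+c(v))<1\quad\text{for all }v\le v_0\text{ and }\delta\le1.$$

By Theorem 5.1(b), every estimator based on $(D^\delta,S_{h_0/2})$ satisfies $\|\hat\theta-\theta\|^2\ge v_0-o_P(1)$ in the null model.

Given $(\theta,G_0,S)$, the design points and the residuals $y_i-\theta(x_i)-G_0(x_i)$ follow Gaussian smoothings of $\mathbb P$ in the true model and of $\mathbb Q$ in the null model. By Lemma D.2, the same lower bound holds in the true model. Lemma C.1, with $\delta\to0$, shows that the Bayes risk for $\theta$ from the original data is at least $v_0-o(1)$.

Finally, the posterior mean of $G_0$ tends to zero by (7) and Lemma C.1, and that of $X_e$ tends to zero by Lemma D.2. So the Bayes risk in degree two tends to $b'$. Hence
$$\liminf\mathcal R_d/r_d\ge v_0+b'>1.\qquad∎$$
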